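# The query complexity and the time complexity of learning semilinear sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semilinear sets describe the behaviour of many models of parallel computation. We consider their exact learning when conjectures and targets are both given by constants and periods. The cost of learning is the total size of the queries. It is compared with the size $m$ of the target and with the length of those counterexamples which are larger than necessary. We show that (1) subset and superset queries without counterexamples require cost $2^{m^{\Omega(1)}}$, both for unary coding in variable dimension and for binary coding in dimension 2; (2) for binary coding, in any fixed dimension $k\ge2$ or in variable dimension, a set of standard query types permits polynomial cost if and only if it contains superset queries, with or without counterexamples, and also subset or equivalence queries with counterexamples; (3) in the same setting, such a set permits polynomial time if and only if the polynomial hierarchy collapses to $\Delta_3^p$. We also show that minimizing a binary representation is $\Sigma_3^p$-complete already in dimension 2.

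## 1. Introduction

A linear set consists of the points obtained from one vector, its constant, by adding vectors from a finite set of periods any number of times. Finite unions of linear sets are called semilinear. They arise as Parikh images of grammars and as reachability sets of several classes of Petri nets. Whether they can be learned efficiently is therefore a basic question in the learning of these models.

Takada [16] studied this question in the query model of Angluin [3], with numbers in unary. He gave a procedure which identifies every semilinear set via *restricted* subset and superset queries, that is, inclusion queries answered only by yes or no. His general time bound is exponential, and his polynomial bounds concern subfamilies. Each of his lower bounds omits one of the two kinds of inclusion queries. Thus it remained open whether the whole family can be learned efficiently when both are present.

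In the PAC model with unary coding, Abe [1] obtained polynomial learnability in dimensions 1 and 2, and Kopczyński and To [11] in every fixed dimension. For binary coding, Abe showed that the problem is as hard as learning DNF formulas. Efficient query algorithms for binary coding are known for subfamilies, such as unions of hypercubes in fixed dimension [12] and unions of intersecting residue classes [7]. The hardness of DNF does not decide our question, since Balcázar, Castro and Guijarro [4] showed that DNF formulas can be learned with polynomially many proper subset and superset queries.

In this paper we treat the whole family. Conjectures are unions of linear sets, as in [16], and the *cost* of a run is the total size of its queries. Polynomial bounds may depend on the length of counterexamples, except those which are as small as possible (Definition 5.1). Our results are as follows.

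- In Takada's model no efficient procedure exists. Restricted subset and superset queries require cost $2^{m^{\Omega(1)}}$ for targets of size $m$. This remains true with randomization, membership queries, restricted equivalence queries, and counterexamples to superset queries. It holds unconditionally, for unary coding in variable dimension and for binary coding in dimension 2.
- With counterexamples, subset and superset queries suffice to learn every semilinear set at polynomial cost, in either coding and in variable dimension.
- For binary coding, in any fixed dimension $k\ge2$ or in variable dimension, we determine all sufficient combinations of the seven query types of [16]. One needs superset queries, restricted or not, together with unrestricted subset or equivalence queries.
- In the latter setting, a sufficient combination permits polynomial *time* if and only if the polynomial hierarchy PH equals $\Delta_3^p=\mathrm P^{\Sigma_2^p}$.

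The gap between the first two results has no counterpart for DNF formulas, where a counterexample can be recovered from restricted inclusion queries by fixing one variable at a time.

Section 2 collects notation and known results. In Section 3 we construct small representations of sets with prescribed holes. In Section 4 we use them to show that short representations are hard to find. Section 5 contains the learning procedure, the lower bounds, and the classification.

## 2. Preliminaries

Let $\mathbb N$ be the set of nonnegative integers. Intervals consist of integers, and $\|x\|$ is the maximum norm. For $c\in\mathbb N^k$ and a finite set $P\subseteq\mathbb N^k$, put
$$L(c;P)=\Big\{c+\sum_{p\in P}n_pp \;\Big|\; n_p\in\mathbb N\Big\}.$$
A *representation* is an expression $L(c_1;P_1)\cup\dots\cup L(c_n;P_n)$. We also use it to denote its set. In $\mathbb N^2$ we write points as $(y,z)$ and call $\{y\}\times\mathbb N$ the *row* $y$.

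The size of an integer $n$ is $n+1$ in *unary coding*, and is the number of its binary digits (at least one) in *binary coding*. The size of a vector or a representation is the sum of the sizes of its entries. The size of a semilinear subset of $\mathbb N^k$ is the least size of a representation, or $k$ if that is larger. Coding is binary unless stated otherwise. In either coding and any given dimension, there are at most $2^{5s}$ representations of size at most $s$, since each can be written with $2s$ symbols over four letters.

Membership of a point in a representation is in NP, because the coefficient of a nonzero period is at most the norm of the point. We use three further known results.

**Proposition 2.1** (Huynh [9, 10]; see also [6]). *There is a polynomial $h$ with nonnegative integer coefficients which has the following property. If $S_1,S_2\subseteq\mathbb N^k$ have size at most $s$ and $S_1\not\subseteq S_2$, then $S_1-S_2$ has an element of norm less than $2^{h(s)}$. In particular, inclusion and equivalence of representations are in $\Pi_2^p$.*

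The bound also holds for unary size, which is never smaller than binary size.

**Proposition 2.2** (Pottier [13]). *Let $E$ be an integer matrix with $e$ rows, each of $\ell_1$-norm at most $B$. Every nonnegative integer solution of $En=0$ is a sum of such solutions of $\ell_1$-norm at most $(1+B)^e$.*

**Proposition 2.3** (Stockmeyer [15], relativized). *Let $W_u$ be sets of strings of length polynomial in $|u|$, and suppose that the relation $w\in W_u$ is in* PH. *Then a number $\nu(W_u)$ with $|W_u|\le\nu(W_u)\le2|W_u|$ can be computed from $u$ in deterministic polynomial time with an oracle in* PH.

Finally, let $\rho$ be a prime. The integers $y\not\equiv Y\pmod{\rho^t}$ form the disjoint union of the classes
$$y\equiv Y+\delta\rho^j\pmod{\rho^{j+1}},\qquad 0\le j<t,\quad 1\le\delta<\rho. \tag{1}$$

## 3. Sets with prescribed holes

Inclusion of semilinear sets is $\Pi_2^p$-hard even in dimension 1 [9, 14]. We need a form of this fact which describes the whole complement of the constructed set. The proof uses the familiar coding of satisfiability by subset sums.

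Let $\psi(i,w,c)$ be a Boolean circuit, where $i,w\in[0,2^n)$ are given in binary and $c$ is a string of bits. A pair $(i,w)$ is *rejected* if $\psi(i,w,c)=0$ for every $c$.

**Lemma 3.1.** *Given $\psi$ and a prime $\rho$ in unary, one can compute in polynomial time a number $T\ge0$, a power $Q\ge2^n$ of $\rho$, and a representation of*
$$\mathbb N^2-\{(T+Qi,\,z)\mid 0\le i<2^n,\ (i,\,z\bmod 2^n)\text{ is rejected}\}.$$

**Proof.** Introduce a variable for each gate. This gives clauses of at most three distinct literals, whose variables include the bits of $i$ and $w$, and which are satisfiable for given $(i,w)$ exactly when $(i,w)$ is not rejected.

Add two new variables for each clause, and let $g$ be the total number of variables. Take an unknown $n_\lambda\in\mathbb N$ for each of the $2g$ literals $\lambda$. Require that the two unknowns of each variable sum to 1. For each clause, require that the unknowns of its literals and of its two new variables sum to 3. We obtain equations
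$$\sum_\lambda E_{j\lambda}n_\lambda=f_j\qquad(0\le j<t), \tag{2}$$
with $E_{j\lambda}\in\{0,1\}$ and $f_j\le3$.

Put $\alpha_\lambda=2^j$ if $\lambda$ is the positive literal of bit $j$ of $i$, and $\alpha_\lambda=0$ otherwise. Define $\beta_\lambda$ in the same way for $w$. As $(n_\lambda)$ ranges over the solutions of (2), the pair $(\sum n_\lambda\alpha_\lambda,\sum n_\lambda\beta_\lambda)$ ranges over the pairs that are not rejected. Every solution has $\sum n_\lambda=g$.

Let $B$ be the least power of $\rho$ exceeding $g+2^n+3$. Put
$$Q=B^t,\qquad T_0=\sum_jf_jB^j,\qquad T=T_0+gQ.$$
Let $L$ have constant $(0,0)$, the period $(0,2^n)$, and for each $\lambda$ the period
$$\Big(\sum_jE_{j\lambda}B^j+Q(1+\alpha_\lambda),\ \beta_\lambda\Big).$$

Let $0\le i<2^n$. If $(i,z\bmod2^n)$ is not rejected, a solution of (2) shows that $(T+Qi,z)\in L$.

Conversely, suppose that $(T+Qi,z)\in L$, with coefficients $n_\lambda$. Since $T+Qi<Q(g+2^n)$, we have $\sum n_\lambda<g+2^n<B$. Hence no carry occurs in the lowest $t$ digits to base $B$, and comparison of these digits gives (2). Comparison of the remaining parts gives $\sum n_\lambda\alpha_\lambda=i$ and $\sum n_\lambda\beta_\lambda=z\bmod2^n$. Thus the pair is not rejected.

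It remains to add to $L$ all the other rows. These are the rows $y\not\equiv T_0\pmod Q$, represented by (1), the $g$ rows $T_0+Qj$ with $0\le j<g$, and the rows $y\in T+2^nQ+Q\mathbb N$. □

The next lemma will turn superset queries about any infinite target into a $\Pi_2^p$ oracle.

**Lemma 3.2.** *Given $s$ in unary and a quantified Boolean sentence $\Psi=\forall b\,\exists c\,\varphi(b,c)$, one can compute in polynomial time representations $A_1,\dots,A_s\subseteq\mathbb N$ such that*

1. *if $\Psi$ is true, then every $A_j$ equals $\mathbb N$;*
2. *if $\Psi$ is false, $0\le t<2^s$ and $0<p<2^s$, then $t+p\mathbb N\not\subseteq A_j$ for some $j$.*

**Proof.** Let $b$ have $d$ bits. Put $n=d+s+1$ and $\psi(i,w,c)=\varphi(\lfloor i/2^{s+1}\rfloor,c)$. Apply Lemma 3.1 with the $j$th prime, and project onto the first coordinate. This gives $A_j$, whose complement consists of the numbers $T+Qi$ with $i$ rejected. Assertion 1 follows.

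If $\Psi$ is false, there are $2^s$ consecutive rejected values of $i$, all at least $2^s$. One of the first $s$ primes does not divide $p$. For this prime, the corresponding numbers $T+Qi$ exceed $t$ and cover all residues modulo $p$. One of them lies in $t+p\mathbb N$. □

## 4. Intractability of finding representations

We consider the following problem.

**Minimum representation (MR)**

*Instance:* A representation $R$ and an integer $t$.

*Question:* Does the set $R$ have a representation of size at most $t$?

A linear set which covers two points of a finite set must contain a ray starting in that set. We place holes so that the direction of such a ray has to encode a witness for a given sentence.

Let $\Phi=\exists a\,\forall b\,\exists c\,\varphi(a,b,c)$, where $\varphi$ is a circuit. Deciding such sentences is $\Sigma_3^p$-complete. By adding unused variables, we may assume that $a,b\in[0,2^d)$, that $\varphi$ has size $O(d)$, and that $d$ exceeds any chosen constant.

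**Lemma 4.1.** *There is a polynomial $m_0$ with the following property. Given $\Phi$ and $1\le K\le2^d$, put*
$$W=2^{2d},\qquad F=\{(K,\,W(1+t))\mid0\le t\le K\}.$$
*One can compute in time polynomial in $d$ a representation $G\subseteq\mathbb N^2$, disjoint from row $K$, such that*

1. *if $\Phi$ is true, then $G\cup F$ has size at most $m_0(d)$;*
2. *if $\Phi$ is false, then every representation of $G\cup F$ has more than $K$ linear sets.*

**Proof.** Put $A=2^d$. Apply Lemma 3.1 with $\rho=2$, $n=2d$ and
$$\psi(i,w,c)=\varphi(\lfloor w/A\rfloor,\lfloor i/A\rfloor,c).$$
For $0\le i<W$ put $y_i=K+A+W(T+Qi)$. Call $(y_i,z)$ a *hole* if $(i,z\bmod W)$ is rejected. Let $G$ consist of all points outside row $K$ that are not holes.

The part of $G$ in the rows $y\equiv K+A\pmod W$ is the image of the set of Lemma 3.1 under $(y,z)\mapsto(K+A+Wy,z)$. The other rows are represented by (1). Among those classes, row $K$ occurs only as the first row of the class $K$ modulo $2A$, and we start that class at $K+2A$ instead. Thus $G$ can be computed in polynomial time, with a size bound independent of $K$.

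For $0\le a<A$, let
$$\begin{aligned}L_a&=L\big((0,W-aK);\{(1,a),(1,a+W)\}\big)\\&=\{(y,\ W+a(y-K)+tW)\mid0\le t\le y\}.\end{aligned}\tag{3}$$
This set meets row $K$ exactly in $F$. Its points in row $y_i$ satisfy $z\bmod W=aA$. If $a$ is a witness for $\Phi$, then $L_a$ contains no hole, so $G\cup F=G\cup L_a$. This proves assertion 1.

Now let $\Phi$ be false, and suppose that a linear subset of $G\cup F$ contains two points of $F$. One of them, say $x=(K,z_0)$, is not its constant. Hence it has a nonzero period $p=(\sigma,\tau)$ with $\sigma\le K$, and $x+\mathbb Np\subseteq G\cup F$. Since $G\cup F$ has only finitely many points in row $K$, we have $\sigma>0$. Write $\sigma=2^e\sigma'$, with $\sigma'$ odd and $e\le d$.

The point $x+up$ lies in row $y_i$ exactly when
$$\sigma'u=\frac{A+WT}{2^e}+\frac{WQ}{2^e}\,i.$$
Both fractions are integers, and the second is a power of 2 divisible by $W$. Therefore the equation has a solution $u\in\mathbb N$ for every $i\in[0,W)$ in one residue class modulo $\sigma'$. Since $\sigma'$ is invertible modulo $W$, all these solutions are congruent modulo $W$. Consequently $w=(z_0+u\tau)\bmod W$ is the same for all of them.

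Put $a=\lfloor w/A\rfloor$, and choose $b$ such that $\varphi(a,b,c)=0$ for all $c$. Since $\sigma'\le A$, the interval $[bA,(b+1)A)$ contains an $i$ in the above residue class. The corresponding point $x+up$ is a hole, a contradiction. Hence each linear set of a representation covers at most one of the $K+1$ points of $F$. □

**Theorem 4.2.** *For binary coding,* MR *is $\Sigma_3^p$-complete, even in dimension 2.*

**Proof.** If $t$ is at least the size of $R$, the answer is yes. Otherwise, guess a representation of size at most $t$ and check equivalence by Proposition 2.1. Thus MR is in $\Sigma_3^p$.

For hardness, take $K=t=m_0(d)$, which is at most $2^d$ for large $d$. Let $R$ consist of $G$ and the points of $F$ listed separately, and apply Lemma 4.1. □

## 5. Learning semilinear sets via queries

A learning procedure is given the dimension $k$ and must output a representation of an unknown semilinear set $S\subseteq\mathbb N^k$. There are seven types of queries. A query MEM asks whether a given point is in $S$. For a representation $H$, the queries EQ, SUB and SUPER ask whether $H=S$, $H\subseteq S$ and $S\subseteq H$, respectively. A negative answer to one of these three comes with a point violating the relation, called a *counterexample*. The restricted types $\mathrm{EQ}_r$, $\mathrm{SUB}_r$ and $\mathrm{SUPER}_r$ give no counterexample.

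The *cost* of a run is the sum of the sizes of its queries, each counted as at least 1.

It is customary to allow resources polynomial in the longest counterexample received. On an infinite domain this needs care. A procedure could obtain a long counterexample, and so a larger budget, merely by asking whether a distant singleton is included in $S$. We give no credit for lengths which the procedure itself forces.

**Definition 5.1.** A teacher is *$\ell$-bounded* if each counterexample it gives either has norm less than $2^\ell$ or has least norm among the counterexamples to that query. A family is *learnable at polynomial cost* via a set of query types if one deterministic procedure using these types identifies every member of size $m$, with every $\ell$-bounded teacher, at cost polynomial in $m+\ell$. Neither $m$ nor $\ell$ is given to the procedure. Learnability *in polynomial time* is defined likewise.

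Any finite part of a run with an arbitrary teacher is part of a run with an $\ell$-bounded teacher, where $\ell$ is the greatest bit length received so far. Hence an upper bound in this sense implies the customary bound at every moment.

The following lemma lets us prove the negative results for binary coding in dimension 2 only.

**Lemma 5.2.** *Fix $k\ge2$. If the semilinear subsets of $\mathbb N^k$ are learnable at polynomial cost, or in polynomial time, then so are those of $\mathbb N^2$, via the same types.*

**Proof.** Identify $\mathbb N^2$ with $\mathbb N^2\times\{0\}^{k-2}$. Membership queries outside this plane are answered no. Replace a conjecture $H$ by its intersection $H_0$ with the plane, which is obtained by deleting linear sets and periods.

The answer for $H_0$ serves for $H$, except in a subset or equivalence query with $H\ne H_0$. In that case answer no. An element of $H-H_0$ of least norm is found among the constants and the sums of a constant and one of its periods. If a counterexample is required, return this element or the counterexample for $H_0$, if any, whichever has smaller norm. The simulated teacher is again $\ell$-bounded. □

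### 5.1. Learning via superset queries and counterexamples

Let $U$ be a finite subset of $\mathbb N^k$. A *local superset test* on $H$ returns a point of $(S-H)\cap U$, or yes if there is none. A *local equivalence test* returns a point of $U$ at which $S$ and $H$ differ, or yes if there is none.

We call every conceivable answer *nonfinal*, except yes to an equivalence test. A nonfinal answer *eliminates* a representation $R$ if the answer would be incorrect for the target $R$.

The next lemma is a version, for arbitrary sets and their unions, of the polynomial query bound for DNF in [4]. Building conjectures from random surviving candidates is an idea of Bshouty et al. [5].

**Lemma 5.3.** *Let $r\ge1$ and $|U|\le2^r$, and put $\varepsilon=1/(12r)$. For every finite nonempty set $V$ of representations, there is a local test on a union of at most $3r$ members of $V$ such that every nonfinal answer eliminates at least $\varepsilon|V|$ members.*

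**Proof.** Call a point of $U$ *heavy* if it belongs to at least half of the members of $V$, and *light* if it belongs to fewer than $\varepsilon|V|$. Call a member *clean* if it contains no light point.

Suppose first that at least three quarters of the members are clean. A random clean member contains a given heavy point with probability at least $1/4$. Since $2^r(3/4)^{3r}<1$, some union $H$ of $3r$ clean members contains all heavy points. Make an equivalence test on $H$. A counterexample in $H$ is not light, so it eliminates at least $\varepsilon|V|$ members. A counterexample outside $H$ is not heavy, so it eliminates at least half.

Otherwise, choose a light point $x_R$ in each member $R$ that is not clean. Let $H$ be the union of $3r$ independent random members of $V$. It misses some heavy point with probability at most $2^{r-3r}\le1/4$. It contains a given $x_R$ with probability at most $3r\varepsilon=1/4$. By Markov's inequality, the probability that $x_R\in H$ for more than half of these $R$ is at most $1/2$.

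Thus some $H$ contains all heavy points and misses $x_R$ for at least $|V|/8$ members $R$. Make a superset test on $H$. The answer yes eliminates these members, and a counterexample eliminates at least half of $V$. □

**Lemma 5.4.** *Let $U=[0,2^b)^k$, and let the teacher be $\ell$-bounded with $\ell\le b$. Both local tests can be carried out via* SUPER *together with* SUB *or* EQ, *using at most two queries on $H$. For binary coding,* $\mathrm{SUPER}_r$ *can replace* SUPER, *in time polynomial in $k$, $b$ and the size of $H$.*

**Proof.** A counterexample outside $U$ must have least norm, and so shows that there is no counterexample in $U$. We treat it as the answer yes. In this way SUPER gives the superset test. The equivalence test is given by EQ, or by a superset test followed by SUB.

For the last assertion, let $G$ be the union of $H$ and the $k$ linear sets $\{x\mid x_j\ge2^b\}$. If $S\subseteq G$, return yes. Otherwise we find a point of $S-G$, determining the digits of each coordinate from the lowest upward.

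Suppose that the lowest $i$ digits of $x_j$ have been fixed and form the number $t$. For $\delta=0,1$, let $C_\delta$ be the linear set $\{x\mid x_j\equiv t+\delta2^i\pmod{2^{i+1}}\}$. Ask whether $S\subseteq G\cup C_0$. If not, fix the next digit as 1 and add $C_0$ to $G$. If so, fix it as 0 and add $C_1$ to $G$. In both cases $S-G$ remains nonempty, and all its points have the digits fixed so far. After $kb$ steps the point is determined. □

The procedure *LS* is shown in Fig. 1. To *verify* $R$ means to ask whether $R=S$, by one equivalence query or by two inclusion queries.

For a test and a nonfinal answer $\alpha$, let $V_\alpha$ be the set of members of $V$ eliminated by $\alpha$. The test is *acceptable* if its conjecture has size at most $3rs$ and
$$\nu(V_\alpha)\ge\varepsilon\,\nu(V)/2\quad\text{for every nonfinal }\alpha.$$
The sets $V$ and $V_\alpha$ are not listed, but are specified by $s$ and by the tests and answers concerned. Membership in them is a Boolean combination of conditions $x\in R$ and $R\cap U\subseteq H$. It is therefore in PH, and Proposition 2.3 supplies $\nu$.

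```
Procedure LS
For s := k, k+1, ... do                                (stage s)
    b := h(s) + s;   U := [0, 2^b)^k;
    r := kb + 5s;    ε := 1/(12r);
    V := all representations of size at most s;
    While V is nonempty and no equivalence test has returned yes do
        Make the first acceptable local test, as in Lemma 5.4;
        If its answer α is nonfinal then V := V − V_α;
    If an equivalence test on H has returned yes
       and some R in V satisfies R ∩ U = H ∩ U
    then verify the first such R; if it is correct, output R and halt;
```
*Fig. 1. The procedure LS.*

**Theorem 5.5.** *In either coding and in variable dimension, the semilinear sets are learnable at polynomial cost via* SUPER *together with* SUB *or* EQ. *For binary coding,* $\mathrm{SUPER}_r$ *can replace* SUPER, *and the procedure runs in polynomial time with an oracle in* PH.

**Proof.** The test of Lemma 5.3 is acceptable, because for it
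$$\nu(V_\alpha)\ge|V_\alpha|\ge\varepsilon|V|\ge\varepsilon\nu(V)/2.$$
Conversely, every acceptable test satisfies $|V_\alpha|\ge\varepsilon|V|/4$. Initially $|V|\le2^r$, so a stage makes at most $4r/\varepsilon=48r^2$ tests. Its cost is polynomial in $s$.

Every output has been verified, and so is correct. Suppose that $s\ge\max(m,\ell)$. Then all local tests are answered correctly, and a minimum representation of $S$ is never eliminated. Hence some equivalence test returns yes, and a suitable $R$ exists. The sets $R$ and $S$ have size at most $s$ and agree on $U$. By Proposition 2.1 they are equal, so *LS* halts in this stage at the latest.

Acceptability is expressed by one universal quantifier followed by a polynomial-time computation with an oracle in PH. Thus it is in PH, and the first acceptable test can be found by prefix search with an oracle in PH. The same holds for testing whether $V$ is empty and for finding $R$. Counterexamples need be read only until they are seen to lie outside $U$. This proves the time bound for binary coding. □

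### 5.2. Lower bounds for queries

We first show that a counterexample to a subset query cannot be recovered from restricted queries. The targets omit a periodic set which is very sparse and has unknown prime moduli. A small conjecture will either almost surely avoid this set or almost surely meet it, and one can tell in advance which.

**Theorem 5.6.** *Consider binary coding in dimension 2, or unary coding in variable dimension. For every large $d$ there is a distribution on semilinear sets of size $d^{O(1)}$, each with a fixed $0$-bounded teacher, which has the following property. Any procedure, even a randomized one, using* MEM, $\mathrm{EQ}_r$, $\mathrm{SUB}_r$ *and* SUPER *identifies the target at cost at most $2^{d/4}$ with probability at most $2^{-\Omega(d)}$.*

We prepare two lemmas. Put $M=2^{d/4}$. Let $D_d$ be the set of sums of $d$ numbers from $\{0,1,2,4,\dots,2^{d-1}\}$, with repetitions allowed. Then
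$$[0,2^d)\subseteq D_d\subseteq[0,d2^{d-1}].$$
By the prime number theorem, $(d2^d,d2^{d+1}]$ contains at least $2^d$ primes when $d$ is large. Choose $d^4$ distinct primes $q_i$ uniformly from this interval, and then choose independent uniform residues $r_i\in[0,q_i)$. Put
$$X=\mathbb Z-\bigcup_i\,(r_i+D_d+q_i\mathbb Z).$$

**Lemma 5.7.** *Fix integers $t$ and $g$ with $0<|g|<2^M$.*

1. *The probability that $t\in X$ is at most $2^{-d^3/2}$.*
2. *The probability that $t+g\mathbb N$ misses $X$ is at most $d^4M2^{-d}$. For $g=1$ it is zero.*

**Proof.** Given the primes, the events $t\in r_i+D_d+q_i\mathbb Z$ are independent, and each has probability at least $2^d/q_i\ge1/(2d)$. Thus $t\in X$ has probability at most $(1-1/(2d))^{d^4}\le2^{-d^3/2}$.

Since $\max D_d<q_i-1$, an integer congruent to $r_i-1$ modulo $q_i$ for every $i$ belongs to $X$. If no $q_i$ divides $g$, the Chinese remainder theorem gives such an integer in $t+g\mathbb N$. The number $g$ has fewer than $M$ prime factors, so each $q_i$ divides it with probability at most $M2^{-d}$. □

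**Lemma 5.8.** *In each of the two settings of Theorem 5.6, there are a set $\Gamma\subseteq\mathbb N^k$ and an integer linear form $v$, depending only on $d$, such that*

1. *for every $X$, the set $S_X=\mathbb N^k-\{x\in\Gamma\mid v(x)\in X\}$ is semilinear of size $d^{O(1)}$;*
2. *$v(\Gamma)$ contains all sufficiently large integers;*
3. *for every $L=L(c;P)$ of size at most $M$, the set $v(L\cap\Gamma)$ either has at most $2^{O(d^2)}$ elements or includes a progression $t+g\mathbb N$ with $0<|g|<2^M$.*

**Proof.** *Binary coding.* Let $\Gamma=\{2d\}\times(\mathbb N-D_{2d})$ and $v(y,z)=z$. Assertion 2 is clear.

The rows other than $2d$ form a union of $2d+1$ small linear sets. Put $P_n=\{(1,0)\}\cup\{(1,2^j)\mid0\le j<n\}$. The linear sets
$$L((0,0);P_{2d})\qquad\text{and}\qquad L((d,r_i);P_d\cup\{(0,q_i)\})$$
meet row $2d$ in $D_{2d}$ and in $r_i+D_d+q_i\mathbb N$, respectively. On $\Gamma$ we have $z\ge2^{2d}>\max(r_i+D_d)$, so there $q_i\mathbb N$ may be replaced by $q_i\mathbb Z$. The union of all these linear sets is therefore $S_X$, which proves assertion 1.

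If $L$ has no period $(0,g)$ with $g>0$, then each of its points in row $2d$ is the constant plus at most $2d$ nonzero periods. There are at most $(M+1)^{2d}=2^{O(d^2)}$ such points. If $L$ has such a period and meets row $2d$, then $v(L\cap\Gamma)$ includes a progression with difference $g<2^M$. This proves assertion 3.

*Unary coding.* Here large numbers are spread over many coordinates, and an extra coordinate pays for the carries. Put $e=\lceil\log_2(d2^{d+1})\rceil$, so that $q_i<2^e<4q_i$. Let $k=e+2$, with coordinates $(y,w,z_0,\dots,z_{e-1})$.

Put $u_j=z_j-2w$, and write a vector as $[y,w,u]$ with $u\in\mathbb Z^e$. With $C=5e(d+1)$, define
$$v=\sum_j2^ju_j,\qquad \Gamma=\{x\in\mathbb N^k\mid y=d,\ w\ge C(\|u\|+1)\}.$$
Clearly $v(\Gamma)=\mathbb Z$, which gives assertion 2.

We first represent the complement of $\Gamma$. It is the union of the set $\{y\ne d\}$ and the sets
$$\{Cz_j-(2C+1)w\ge1-C\},\qquad\{(2C-1)w-Cz_j\ge1-C\}.$$
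Apart from free coordinates, each of the latter has the form $\{(s,t)\in\mathbb N^2\mid\alpha s-\beta t\ge\gamma\}$ with $\alpha,\beta\ge1$. Such a set is closed under adding $(1,0)$ and $(\beta,\alpha)$.

From any of its points, subtract $(\beta,\alpha)$ until $s<\beta$ or $t<\alpha$. If $s<\beta$, then $t\le\alpha+|\gamma|$. If $t<\alpha$, then $s$ can be lowered to at most $\beta+|\gamma|$ within the set. Hence the set is the union of the $L(c;\{(1,0),(\beta,\alpha)\})$ over its points $c$ of norm at most $\alpha+\beta+|\gamma|$. Thus $\mathbb N^k-\Gamma$ has unary size $d^{O(1)}$.

For $0\le t<2^e$, let $\bar t\in\{0,1\}^e$ be the vector of binary digits of $t$. For $0\le j<e-1$, let $\kappa_j$ have 2 in position $j$, $-1$ in position $j+1$, and zeros elsewhere. Then $v(\bar t)=t$ and $v(\kappa_j)=0$. Let $L_i$ have the constant $[0,0,\bar r_i]$ and the periods
$$[1,0,\bar t\,]\ \ (t=0,1,2,4,\dots,2^{d-1}),\qquad[0,1,\pm\bar q_i],\qquad[0,1,\pm\kappa_j],\qquad[0,1,0].$$
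In the original coordinates, all entries of these vectors lie in $[0,4]$. Assertion 1 will follow from
$$L_i\cap\Gamma=\{x\in\Gamma\mid v(x)\in r_i+D_d+q_i\mathbb Z\}. \tag{4}$$

A point of $L_i$ with $y=d$ uses exactly $d$ periods of the first kind, which gives one inclusion. Conversely, let $[d,w,u]\in\Gamma$ satisfy $v(u)=r_i+t_1+\dots+t_d+aq_i$, with each $t_j\in\{0,1,2,4,\dots,2^{d-1}\}$. Put
$$u'=u-\bar r_i-\bar t_1-\dots-\bar t_d,\qquad u''=u'-a\bar q_i.$$
Then $\|u'\|\le(d+1)(\|u\|+1)$. Since $aq_i=v(u')$, we have $|a|\le4\|u'\|$, and hence $\|u''\|\le5\|u'\|$. Since $v(u'')=0$, the numbers
$$\gamma_j=2^{-j-1}\sum_{l\le j}2^lu''_l$$
are integers. They satisfy $|\gamma_j|\le\|u''\|$ and $u''=\sum_{j<e-1}\gamma_j\kappa_j$. Thus $u'$ is produced by periods of the second and third kinds, whose number is
$$|a|+\sum_j|\gamma_j|\le5e\|u'\|\le C(\|u\|+1)\le w.$$
Copies of $[0,1,0]$ supply the rest of $w$. This proves (4).

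For assertion 3, regard $P$ as a matrix. The condition $c+Pn\in\Gamma$ consists of one equation and $2e$ inequalities in $n$. Add slack variables, and multiply the constant terms by a new variable $n_0$. The result is a homogeneous system with $2e+1$ rows, each of $\ell_1$-norm $O(CM)$.

By Proposition 2.2, each solution with $n_0=1$ is a sum of solutions of norm $2^{O(d^2)}$. Exactly one summand has $n_0=1$, and the others have $n_0=0$. Suppose that $L\cap\Gamma\ne\emptyset$. If one of these small solutions with $n_0=0$ has $g=v(Pn)\ne0$, then adding it repeatedly gives a progression with $|g|\le2^{O(d^2)}<2^M$. Otherwise every element of $v(L\cap\Gamma)$ is attained by a small solution with $n_0=1$, and has absolute value at most $2^{O(d^2)}$. □

**Proof of Theorem 5.6.** The target is $S_X$. Order $\mathbb N^k$ by norm, breaking ties lexicographically, and let the teacher always give the first counterexample. By Lemmas 5.7 and 5.8, $S_X\ne\mathbb N^k$.

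Fix the random choices of the procedure. Run it with the following answers, which do not depend on $X$, until it halts or its next query would raise the cost above $M$.

- A membership query is answered yes.
- A restricted equivalence query is answered no.
- A superset query on $H$ is answered yes if $H=\mathbb N^k$. Otherwise the first point outside $H$ is returned.
- A restricted subset query on $H$ is answered no if, for some linear set $L$ of $H$, the set $v(L\cap\Gamma)$ includes a progression as in Lemma 5.8(3). Otherwise it is answered yes.

Each answer of the first three kinds either agrees with the true teacher for every $X$, or does so whenever one particular point belongs to $S_X$. That point is the queried point or the first point outside $H$. By Lemma 5.7(1), the probability of disagreement is at most $2^{-d^3/2}$. For the same reason, the output of this run, if there is one, equals $S_X$ with probability at most $2^{-d^3/2}$.

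An answer no to a subset query is wrong with probability at most $d^4M2^{-d}$, by Lemma 5.7(2). An answer yes is wrong only if one of at most $M2^{O(d^2)}$ fixed integers lies in $X$.

There are at most $M$ queries. Hence, except with probability
$$(M+1)\big(d^4M2^{-d}+M2^{O(d^2)-d^3/2}\big)=2^{-\Omega(d)},$$
the true run agrees with this one and does not identify $S_X$ at cost at most $M$. Averaging over the random choices of the procedure completes the proof. □

Next we show that superset queries cannot be dispensed with. Takada [16, Proposition 6.10] gave such a bound when conjectures are single linear sets. We allow arbitrary semilinear conjectures. We apply Angluin's argument [3] for sets whose pairwise intersections coincide, choosing the intersection so that it has no small representation.

**Proposition 5.9.** *Consider binary coding in dimension 2, or unary coding in variable dimension. Every deterministic procedure which identifies all linear sets via* MEM, EQ *and* SUB *has cost at least $2^d-1$ on some linear set of size $d^{O(1)}$, with an $O(d)$-bounded teacher.*

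**Proof.** We construct $2^d$ linear sets $L_a$ of size $d^{O(1)}$, any two of which intersect in the same finite set $F$. This set will have at least $2^d$ points, all of norm $2^{O(d)}$.

For binary coding, put $K=2^d$ and $B=K+2$. For $0\le a<K$, let
$$L_a=L\big((0,(K-a)KB);\{(1,aB),(1,aB+1)\}\big).$$
Its points are $(y,\ K^2B+aB(y-K)+t)$ with $0\le t\le y$. All these sets have the same $K+1$ points in row $K$. A common point of two of them in another row would give $B|y-K|\le y\le K+|y-K|$, which is impossible.

For unary coding, write points as $(x,x',f)$, where $x,x'\in\mathbb N^d$ and $f$ is the coefficient vector of a polynomial in $\tau$ of degree at most $2d-2$. Put $J=1+\tau+\dots+\tau^{d-1}$, and let $e_0,\dots,e_{d-1}$ be the unit vectors. For each polynomial $a$ of degree less than $d$ with coefficients in $\{0,1\}$, let $L_a$ have constant $(0,0,(J-a)J)$ and periods $(e_i,0,\tau^ia)$ and $(0,e_i,\tau^ia)$. Its points satisfy
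$$f=J^2+a\Big(\sum_i(x_i+x'_i)\tau^i-J\Big).$$
Two of these sets therefore meet exactly in the $2^d$ points with $f=J^2$ and $x_i+x'_i=1$ for all $i$.

While the cost is below $2^d-1$, the teacher answers as if the target were $F$. For a subset query with $H\not\subseteq F$, it returns a point of $H-F$ of least norm. For every $L_a$ not containing that point, it is also a least counterexample.

For an equivalence query, the teacher returns a point of $F-H$ if there is one. Otherwise some linear set of $H$ contains two points of $F$. It then has a nonzero period $p\le x$ for one of these points $x$. The teacher returns the first point of $x+\mathbb Np$ outside $F$, which has norm $2^{O(d)}$.

Each answer excludes at most one $L_a$. After fewer than $2^d-1$ queries two remain, and no output is correct for both. □

### 5.3. Learning in polynomial time

Polynomial query bounds have been turned into algorithms with oracles in PH by Hellerstein et al. [8], and inclusion queries were used to simulate an NP oracle in [5]. For semilinear sets, the teacher can be made to supply a $\Sigma_2^p$ oracle.

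**Proposition 5.10.** *If* $\mathrm{PH}=\Delta_3^p$, *then for binary coding and variable dimension the semilinear sets are learnable in polynomial time via* $\mathrm{SUPER}_r$ *together with* SUB *or* EQ.

**Proof.** Under the assumption, each stage of *LS* can be run in time polynomial in $s$ with an oracle for sentences $\Psi=\forall b\,\exists c\,\varphi$. In stage $s$ we simulate this oracle as follows. Construct $A_1,\dots,A_s$ by Lemma 3.2. For every $i\le k$ and $j\le s$, ask whether
$$S\subseteq\{x\mid x_i\in A_j\}.$$
Declare $\Psi$ true if all answers are yes.

If $S$ is infinite and has size at most $s$, then its projection onto some coordinate includes a progression $t+p\mathbb N$ with $t<2^s$ and $0<p<2^s$. In this case the simulated oracle is correct. In other cases it may err, so we cut each stage off at the polynomial time bound which holds for a correct oracle. Since every output is verified, these errors cannot cause a wrong output.

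To handle finite targets, begin each stage with $H=\emptyset$ and make up to $s+1$ local superset tests, adding each returned point to $H$ as a singleton. Verify $H$, and output it if it is correct. A finite set of size at most $s$ has at most $s$ points, all in $U$, so it is found in this way.

Thus the procedure halts by stage $\max(m,\ell)$ for every target. □

For the converse we simulate the teacher, following the method of Aizenstein et al. [2].

**Proposition 5.11.** *Suppose that, for binary coding, the semilinear subsets of $\mathbb N^2$ are learnable in polynomial time via all seven types, even if only with $0$-bounded teachers. Then* $\mathrm{PH}=\Delta_3^p$.

**Proof.** Let an increasing polynomial $\pi$ bound the running time. Given $\Phi$, apply Lemma 4.1 with $K=2^d$, where $d$ is so large that $\pi(m_0(d))<2^d$. Let $S=G\cup F$.

With $L_0$ as in (3), we have $S=S_1\cap S_2$, where
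$$S_1=G\cup\{y=K\},\qquad S_2=L_0\cup\{y\ne K\}.$$
Both sets have representations computable in time polynomial in $d$. For $\{y\ne K\}$, use (1) modulo $2^{d+1}$ and add $\{y>K\}$. In particular, membership in $S$ is in NP. For every conjecture $H$,
$$H-S=(H-S_1)\cup(H-S_2),\qquad S-H=(G-H)\cup(F-H).$$
By Proposition 2.1 and the form of $F$, each of these two differences, if nonempty, has an element of bit length polynomial in $d$ and the size of $H$. Hence every query can be answered in polynomial time with a $\Sigma_2^p$ oracle, and a counterexample of least norm can be found by binary search.

Run the procedure with this teacher for $\pi(m_0(d))$ steps. If $\Phi$ is true, it halts within this time. If $\Phi$ is false, it cannot, since a correct output has more than $2^d$ linear sets. Thus $\Sigma_3^p\subseteq\Delta_3^p$, and the hierarchy collapses to $\Delta_3^p$. □

We can now state the classification.

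**Theorem 5.12.** *Let coding be binary, and let the dimension be variable or any fixed $k\ge2$. Let $\mathcal T$ be any set of the seven query types. In the sense of Definition 5.1:*

1. *The semilinear sets are learnable at polynomial cost via $\mathcal T$ if and only if $\mathcal T$ contains at least one of* SUPER *and* $\mathrm{SUPER}_r$, *and at least one of* SUB *and* EQ.
2. *They are learnable in polynomial time via $\mathcal T$ if and only if, in addition,* $\mathrm{PH}=\Delta_3^p$.

**Proof.** An unrestricted query can always serve as its restricted version. Sufficiency therefore follows from Theorem 5.5 and Proposition 5.10.

For necessity, we may take $k=2$ by Lemma 5.2. If $\mathcal T$ contains neither kind of superset query, Proposition 5.9 applies. If it contains neither SUB nor EQ, Theorem 5.6 applies. The collapse is necessary for polynomial time by Proposition 5.11. □

## 6. Concluding remarks

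Restricted subset and superset queries identify every semilinear set, but in variable dimension they cannot do so at polynomial cost in either coding. Counterexamples remove this obstacle. For binary coding a computational obstacle remains, and it disappears exactly when the polynomial hierarchy collapses to $\Delta_3^p$.

Some cases are not settled here. For unary coding in variable dimension, our results determine the cost for every set of types except those which contain $\mathrm{SUPER}_r$ but not SUPER, together with SUB or EQ. We have not determined the time complexity of the sufficient unary combinations. For binary coding in dimension 1 the upper bounds hold, but our lower bounds use a second coordinate.

All the negative results concern conjectures given by constants and periods. Commutative grammars, Petri nets and Presburger formulas can be much more succinct, and the corresponding questions for them are left for further research.
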